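# Beyond Bits: A Sharp Converse for One-Hot Refinement in Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many Local Differential Privacy (LDP) protocols encode one of $k$ values as a one-hot vector and pass every bit through the same channel. Refinement (Blackwell ordering) between two bitwise channels is known to imply refinement between the protocols. In this paper, we determine how far the converse fails. Suppose that one protocol refines another. We ask how much more successful an attack on its bitwise channel can still be. This gap is asymptotic to an explicit constant times $k^{-3/2}$ when the leakier protocol has binary outputs, as in the standard unary encodings. It is $\Theta(1/k)$ for every fixed channel with at least three likelihood ratios. Over all $\varepsilon$-LDP one-hot protocols, its worst case is $\min\{(e^{\varepsilon/3}-1)/k,\ k^{-1/2}\}$ up to absolute constants, for every $k$ and $\varepsilon$. The upper bounds come from explicit adversaries, and the lower bounds from exact post-processings that act jointly on the bits.

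## I. Introduction

One-hot encoding is a standard route to frequency estimation under LDP. It underlies Symmetric Unary Encoding (SUE) [1], Optimized Unary Encoding (OUE) and Thresholding with Histogram Encoding (THE) [2]. Each protocol has $2^k$ outputs, yet is specified by a channel acting on a single bit.

Gonze, Fernandes, Arcolezi, Palamidessi and Bielova [3] compare these protocols using the refinement order of Quantitative Information Flow (QIF). Their main tool is a lifting lemma, which carries refinement from bitwise channels to one-hot mechanisms. They point out that it gives only a sufficient condition. Their negative results, including the threshold below which THE stops refining OUE, are therefore statements about bits.

The obstacle to a converse is that the all-zero vector is not a valid input. A one-hot mechanism leaks *which* position is set, whereas its bitwise channel leaks *whether* a position is set. This leads to our question: *if a protocol reveals less about which position is set, to every adversary, how much more can it reveal about whether a position is set?*

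In this paper, **we answer this question up to constant factors, both for each fixed channel and uniformly over the privacy budget**. For SUE, OUE and THE we also find the leading constant.

### A. Contribution

- We prove a converse to the lifting lemma with explicit error terms (Theorem 1). It turns each bitwise non-refinement into a non-refinement of protocols above an explicit domain size.
- We show that the gap of a fixed informative channel never vanishes, and decays either as $k^{-3/2}$ or as $k^{-1}$ (Theorem 2).
- We determine the worst gap among $\varepsilon$-LDP protocols (Theorem 3). For large budgets it grows as $e^{\varepsilon/3}/k$, until it saturates at $k^{-1/2}$.

## II. Related Work

**Refinement of private mechanisms.** Refinement was applied to differential privacy in [4], and identified with the $f$-DP order on two secrets in [5]. The lifting lemma of [3] builds on a result for Kronecker products [6]. Extremal and Blackwell-maximal LDP channels are studied in [7], [8]. To our knowledge, no earlier work bounds the failure of the converse to lifting.

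**Approximate comparison.** We measure non-refinement by the largest excess in Bayes vulnerability. This is the two-secret case of Le Cam's deficiency [9], which Kaissis et al. [10] brought to privacy as the $\Delta$-divergence.

**Detection and identification.** Signal detection theory computes the accuracy of a $k$-alternative forced choice from the yes–no trade-off curve [11]. In our terms, this concerns one adversary against the one-hot mechanism, whereas refinement concerns all of them. Mu et al. [12] study dominance between repeated observations of the same bit, a different weakening of bitwise refinement.

## III. Background and Preliminaries

Throughout, $k\ge2$, $[k]=\{1,\dots,k\}$, and all channels are finite. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $\mathbb E[X;F]$ means $\mathbb E[X\mathbf 1_F]$.

### A. Local Differential Privacy

A channel $C$ is $\varepsilon$-LDP if $C_{x,y}\le e^\varepsilon C_{x',y}$ for all $x,x',y$. A *bitwise channel* $A$ has two rows, $P$ for input 0 and $Q$ for input 1.

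**Definition 1 (One-hot mechanism).** On input $x\in[k]$, the channel $A^{\otimes k}_{\rm hot}$ outputs $k$ independent symbols, with law $Q$ in position $x$ and law $P$ elsewhere.

We call $A$ *positive* if all its entries are positive. After deleting zero columns, this holds whenever $A^{\otimes k}_{\rm hot}$ is LDP. For positive $A$, we view the likelihood ratio $L=Q/P$ as a random variable under $P$, so that $\mathbb EL=1$. We write
$$a=\min L,\qquad b=\max L,\qquad \sigma^2=\operatorname{Var}L,\qquad \mu(\tau)=\mathbb E\min(L,\tau).$$
The one-hot mechanism is $\varepsilon$-LDP exactly when $b/a\le e^\varepsilon$.

We denote by $U_{p,q}$ the $2\times2$ channel that outputs 1 with probability $p$ on input 1 and $q$ on input 0, and put $\beta=1-p$. Outputs of its one-hot mechanism are identified with subsets of $[k]$.

### B. Quantitative Information Flow

A channel $B$ *refines* $A$, written $A\sqsubseteq B$, if $AW=B$ for some channel $W$, called a *witness*. The posterior Bayes vulnerability is $V_1(\pi,C)=\sum_y\max_x\pi_xC_{x,y}$. We write $A\sqsubseteq_kB$ for $A^{\otimes k}_{\rm hot}\sqsubseteq B^{\otimes k}_{\rm hot}$, and use two known facts about bitwise channels.

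1. **Blackwell's theorem** [13]: $A\sqsubseteq B$ if and only if $V_1(\pi,A)\ge V_1(\pi,B)$ for every prior $\pi$.
2. **Lifting** [3]: $A\sqsubseteq B$ implies $A\sqsubseteq_kB$.

## IV. The One-Hot Gap

**Definition 2 (Gap).** For bitwise channels, let
$$\Delta(A,B)=\max_\pi\,\bigl[V_1(\pi,B)-V_1(\pi,A)\bigr],\qquad \Delta_k(A)=\sup\{\Delta(A,B):A\sqsubseteq_kB\}.$$

The converse to lifting holds for $A$ on $k$ secrets exactly when $\Delta_k(A)=0$.

**Example.** Let $k=3$ and $A=U_{2/3,1/3}$, which is SUE with $\varepsilon=\ln4$. Keep a reported set of size $1,2,3$ with probability $8/9,\,2/9,\,1/18$ respectively, and otherwise report $\emptyset$. The result is exactly the one-hot mechanism of $U_{1/3,1/9}$. This channel has a likelihood ratio of 3, while $b=2$, so it does not refine $A$.

Under the prior $(\tau,1)/(1+\tau)$, the Bayes error of $A$ is $\mu(\tau)/(1+\tau)$. Hence, for every $\tau>0$,
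$$\Delta(A,U_{p,q})\ge\frac{\mu(\tau)-\tau q-\beta}{1+\tau}.\tag{1}$$

**Lemma 1.** *Let $A$ be positive.*

1. *$\Delta_k(A)$ is non-increasing in $k$.*
2. *If $A\sqsubseteq_kB$ and $\Delta(A,B)>0$, there are $p,q,\tau$ such that $A\sqsubseteq_kU_{p,q}$ and both sides of (1) equal $\Delta(A,B)$.*

*Proof.* Delete the last row of a one-hot mechanism on $k+1$ secrets. The last output coordinate becomes independent noise, so $\sqsubseteq_{k+1}$ implies $\sqsubseteq_k$. For the second claim, take a maximizing prior and let $U_{p,q}$ be $B$ followed by its Bayes-optimal guess. Then $B\sqsubseteq_kU_{p,q}$ by lifting, and $\Delta(A,U_{p,q})\le\Delta(A,B)$. ∎

Our proofs run a witness $W$ on the missing all-zero input. Draw $Y\sim P^{\otimes k}$, let $T\subseteq[k]$ be the output of $W$ on $Y$, and put $L_i=L(Y_i)$ and $\Lambda=\frac1k\sum_iL_i$. Row $x$ of $A^{\otimes k}_{\rm hot}$ has density $L_x$ with respect to $P^{\otimes k}$, so
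$$(A^{\otimes k}_{\rm hot}W)_{x,T_0}=\mathbb E[L_x;\,T=T_0].\tag{2}$$

## V. A Converse to Lifting

**Theorem 1 (Approximate converse).** *For every positive $A$,*
$$\Delta_k(A)\le\min\Bigl\{\frac{2\sigma}k,\ \frac{14}{ak},\ \sqrt{\frac2k}\Bigr\}.$$

The proof uses two adversaries. Each names a set and pays for missing the secret, with additional costs that are quadratic in the size of the set.

*Proof.* Take $p,q,\tau$ from Lemma 1, and write $\Delta=\Delta(A,U_{p,q})>0$ and $D=(1+\tau)\Delta$. Then
$$\mu:=\mu(\tau)=\tau q+\beta+D\le\min(1,\tau),$$
so $\tau q\le1$ and $\beta\le1-q$. Define
$$\Lambda_0=\frac1k\sum_{i\notin T}L_i,\qquad M=\frac1k\sum_i\min(L_i,\tau).$$
We have $\mathbb EM=\mu$, $\Lambda\ge M$ and $\Lambda_0\ge M-\tau|T|/k$. Let $N\sim{\rm Bin}(k-1,q)$ and $\xi\sim{\rm Bernoulli}(p)$ be independent. By (2), for every function $f$,
$$\mathbb E[\Lambda f(|T|)]=\mathbb Ef(N+\xi),\qquad \mathbb E[\Lambda_0f(|T|)]=\beta\,\mathbb Ef(N).\tag{3}$$

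**First adversary.** Put $q_1=q+1/k$, $z=|T|/k-q_1$ and $\lambda=\frac12\min(1,\tau q_1)$. For every $K>0$,
$$\Lambda_0+\tau\Lambda z+K\Lambda z^2\ \ge\ M-\tau q_1-\frac{\tau^2(\Lambda-1)^2}{4K\lambda}.\tag{4}$$
If $\Lambda\ge\lambda$, this follows from $\Lambda_0\ge M-\tau q_1-\tau z$ by completing the square. If $\Lambda<\lambda$, the left side is at least $-\tau q_1\Lambda\ge-\tau q_1/2$, and the right side is at most $\Lambda-\tau q_1\le-\tau q_1/2$.

By (3), $\mathbb E[\Lambda z]=(p-q-1)/k$ and
$$k^2\,\mathbb E[\Lambda z^2]=(k-1)q(1-q)+q^2+\beta(1+2q)\le kq_1 .$$
Taking expectations in (4) and optimizing $K$ gives
$$kD\le\tau(p-q)+\sigma\sqrt{\tau^2q_1/\lambda}.$$
Here $\tau^2q_1/\lambda=2\max(\tau,\tau^2q_1)\le(1+\tau)^2$. Also $p-q=\mathbb E[L_1-L_2;\,1\in T]\le\frac12\mathbb E|L_1-L_2|\le\sigma$. Thus $\Delta\le2\sigma/k$.

**Second adversary.** Put $\beta_0=\beta+D=\mu-\tau q$ and $\rho=\tau(1-q)/(k\beta_0)$. We claim that
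$$D\le7\rho.\tag{5}$$
We may assume $D>\rho$, so $\rho<1$. Since $\beta_0\le\tau(1-q)$, we have $\rho\ge1/k$. Therefore $\tau(1-q)\ge D>1/k$, which gives $1/(k^2\beta_0)\le\rho$.

Let $s=\tau(|T|/k-q)/\beta_0$ and $v=(\mu-M)/\beta_0$, so that $\Lambda_0/\beta_0\ge1-s-v$. Then
$$\frac{\Lambda_0}{\beta_0}\Bigl(1+\frac s2\Bigr)^2+\frac{4\Lambda}{\mu}s^2\ \ge\ 1-v-2v^2.\tag{6}$$
Indeed, if $v>1/2$ the right side is negative. Otherwise $\Lambda\ge M\ge\mu/2$. In that case, for $s<-1$ the left side exceeds 2 and the right side is at most $9/8$. For $s\ge-1$ the left side is at least $(1-s-v)(1+s)+2s^2\ge1-v-v^2/4$.

By (3), $\mathbb E[\Lambda_0s]\le0$ and
$$\mathbb E[\Lambda_0s^2]\le\frac{\tau^2\bigl(kq(1-q)+q^2\bigr)}{k^2\beta_0}\le2\rho,$$
$$\mathbb E[\Lambda s^2]\le\frac{\tau^2\bigl(kq(1-q)+(1-q)^2\bigr)}{k^2\beta_0^2}=\frac{\rho\tau q}{\beta_0}+\rho^2\le\frac{\rho\mu}{\beta_0}.$$
Moreover $\mathbb Ev=0$ and $\mathbb Ev^2\le\mu(\tau-\mu)/(k\beta_0^2)\le\rho/\beta_0$. Multiplying (6) by $\beta_0$ and taking expectations gives $\beta+\rho/2+4\rho\ge\beta_0-2\rho$, which proves (5).

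From (5), $D^2\le7\tau/k$, so $\Delta^2\le7/(4k)$. Finally, (1) with $a$ in place of $\tau$ gives $a(1-q)\le\beta+2\Delta\le2\beta_0$. Together with (5), this yields $\Delta\le14/(ak)$. ∎

**Corollary 1.** *If $A$ is positive and $A\not\sqsubseteq B$, then $A\not\sqsubseteq_kB$ for all $k>2\sigma/\Delta(A,B)$.*

For OUE, $\sigma=\sinh(\varepsilon/2)$. So whenever the bitwise criterion of [3] for OUE and THE fails, the full protocols fail to be in refinement once $k>2\sinh(\varepsilon/2)/\Delta$.

For equivalence of channels, a domain of size three is enough. The argument follows the classical uniqueness proof for triple correlations [14].

**Proposition 1.** *Let $A,B$ be positive. If $A\sqsubseteq_3B\sqsubseteq_3A$, then $A\sqsubseteq B\sqsubseteq A$. This fails with 2 in place of 3.*

*Proof.* For positive $s_1,s_2,s_3$ summing to 1, the quantity $\sum_y\prod_xC_{x,y}^{s_x}$ is monotone under refinement, by Hölder's inequality. For $A^{\otimes3}_{\rm hot}$ it equals $\prod_x\mathbb EL^{s_x}$. Hence $f(s)=\ln(\mathbb EL_A^s/\mathbb EL_B^s)$ satisfies $f(s_1)+f(s_2)+f(s_3)=0$. Differentiating shows that $f'$ is constant. Since $f(0)=f(1)=0$, we get $f=0$. The two likelihood ratios thus have the same law, and Blackwell's theorem applies.

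For $k=2$, swapping the rows of $A$ only swaps the two output coordinates. The OUE channel with $\varepsilon>0$ is not equivalent to its row swap. ∎

## VI. Sharp Analysis of the Gap

Proofs omitted from this section are given in the appendix.

### A. Fixed Channels

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put
$$\psi(w)=\varphi(\Phi^{-1}(w)),\qquad \kappa=\max_{0<w<1}\frac{\psi(w)}w\ln\frac1{1-w}\approx0.60.$$

**Theorem 2 (Two rates).** *Fix a positive $A$ and let $k\to\infty$.*

1. *If $L$ takes exactly two values, then $\displaystyle\Delta_k(A)\sim\kappa\,\frac{b\sigma}{1+b}\,k^{-3/2}$.*
2. *If $L$ takes at least three values, then $\Delta_k(A)=\Theta(1/k)$, with constants depending on $A$.*

The first case covers SUE, OUE and THE. For SUE, the factor $b\sigma/(1+b)$ equals $e^{\varepsilon/4}\tanh(\varepsilon/4)$. The second case covers the three-output minimum of SUE and OUE constructed in [3]. By Lemma 1, in both cases $\Delta_k(A)>0$ for every $k$.

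Part 1 is proved in Appendix A. Part 2 rests on the next lemma, which builds a real witness from complex bitwise matrices. It borrows the idea behind complex Riesz products [15]: a product of $k$ factors $1+iO(k^{-1/2})$ stays bounded.

**Lemma 2.** *Let $A$ be positive with three outputs, of ratios $a<\tau<b$, and let $\delta=\min(1,\tau-a,b-\tau)$. For every $k$ there is $U_{p,q}$ with $A\sqsubseteq_kU_{p,q}$ and $\mu(\tau)-\tau q-\beta\ge c\delta/k$, where $c>0$ depends only on $P$ and $\tau$.*

*Proof.* Call the outputs low, middle and high. Let $V_0$ send low to 0, high to 1, and middle to a fair coin. Then $AV_0=U_{p_0,q}$, where $\mu(\tau)=\tau q+\beta_0$ and $\beta_0=1-p_0$.

Order the nonzero entries of $V_0$ as (low, 0), (middle, 0), (middle, 1), (high, 1). Let $n_1,\dots,n_4$ be the probabilities of these pairs under $P$. For $d\in\mathbb C^4$, obtain $V_d$ by multiplying the $j$-th entry by $1+d_j/n_j$. Then
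$$PV_d=(1-q+d_1+d_2,\ q+d_3+d_4),\qquad QV_d=(\beta_0+ad_1+\tau d_2,\ p_0+\tau d_3+bd_4).$$
Set $\gamma=i/\sqrt k$ and $\alpha=i\delta/\sqrt k$. Let $g=(0,-\gamma,\gamma,0)$ and $u=(u_1,-u_1,-u_4,u_4)$, where
$$u_1=\frac{\alpha(\beta_0-\tau\gamma)}{a-\tau},\qquad u_4=\frac{\alpha(p_0+\tau\gamma)}{b-\tau}.$$
Substitution gives
$$PV_u=PV_0,\quad PV_{u+g}=PV_g,\quad QV_u=QV_0+\alpha QV_g,\quad QV_{u+g}=(1+\alpha)QV_g .$$
Consider
$$Z=V_{u+g}^{\otimes k}-(1+\alpha)V_g^{\otimes k}+(1+\alpha)V_0^{\otimes k}-V_u^{\otimes k}.$$
Adding $g$ to $d$ does not change the row sums of $V_d$, so the rows of $Z$ sum to zero. In row $x$ of $A^{\otimes k}_{\rm hot}Z$ the first two terms cancel. The last two leave a tensor product with $(1-q,q)$ in every position except $x$, where the factor is
$$\alpha(QV_0-QV_g)=\frac{\tau\delta}k(-1,1).$$

For $d\in\{g,u,u+g\}$ we have $|\operatorname{Re}d_j|\le\tau/k$ and $|\operatorname{Im}d_j|\le2/\sqrt k$. Hence $|1+d_j/n_j|^k\le K$ for some $K\ge1$ depending only on $P$ and $\tau$. It follows that $|Z|\le6KV_0^{\otimes k}$ entrywise. Therefore $W=V_0^{\otimes k}+\operatorname{Re}Z/(6K)$ is a channel. It witnesses $A\sqsubseteq_kU_{p,q}$ with $p=p_0+\tau\delta/(6Kk)$. ∎

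*Proof of Theorem 2(2).* The upper bound is Theorem 1. For the lower bound, choose a value $\tau$ of $L$ with $a<\tau<b$. Merge the outputs into three groups, according to whether their ratio is below, equal to or above $\tau$. The merged channel refines $A$ and has the same $\mu(\tau)$. Now apply lifting, Lemma 2 and (1). ∎

### B. The Worst Case for a Given Budget

**Theorem 3 (Cube-root law).** *For all $k\ge2$ and $\varepsilon>0$,*
$$\sup\bigl\{\Delta_k(A):A^{\otimes k}_{\rm hot}\text{ is }\varepsilon\text{-LDP}\bigr\}\ \asymp\ \min\Bigl\{\frac{e^{\varepsilon/3}-1}k,\ \frac1{\sqrt k}\Bigr\}.$$

The exponent comes from the two adversaries of Theorem 1. A gap of order $1/(kr)$ requires both $b\gtrsim r^{-2}$ and $a\lesssim r$, and so costs $e^\varepsilon\gtrsim r^{-3}$. The next lemma shows that this cost suffices.

**Lemma 3.** *There are absolute constants $r_0,C_0>0$ such that for every $0<r\le r_0$, some positive channel $A_r$ has $b/a\le2r^{-3}$ and $\Delta_k(A_r)\gtrsim1/(kr)$ for all $k\ge C_0/r^2$.*

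*Proof of Theorem 3.* For the upper bound we use Theorem 1, whose third term gives $k^{-1/2}$. If $\varepsilon\le1$, then $\sigma\le(b-a)/2\le\varepsilon$. If $\varepsilon>1$, then $\sigma\le\sqrt b$ and
$$\min(2\sqrt b,\,14/a)\le(56\,b/a)^{1/3}\le4e^{\varepsilon/3}.$$

For the lower bound, first let $\varepsilon\le3\ln(2/r_0)$. Apply Lemma 2 with $P=(\frac14,\frac12,\frac14)$ and ratios $1-\delta,\,1,\,1+\delta$, where $\delta=\tanh(\varepsilon/2)$. On this range $\delta\gtrsim e^{\varepsilon/3}-1$.

For larger $\varepsilon$, put $r=\max(2e^{-\varepsilon/3},r_0/\sqrt k)$ and $k'=\lceil C_0/r_0^2\rceil k$. Then $A_r$ has $b/a\le e^\varepsilon$. By Lemmas 1 and 3,
$$\Delta_k(A_r)\ge\Delta_{k'}(A_r)\gtrsim\frac1{kr}\gtrsim\frac{\min(e^{\varepsilon/3},\sqrt k)}k.\qquad∎$$

## VII. Conclusion

We have measured what is lost when one-hot protocols are compared through their bitwise channels. On every finite domain, joint post-processing produces refinements that the bitwise test misses. Each of them violates the bitwise order only slightly, by at most order $k^{-3/2}$ for a fixed unary encoding and order $k^{-1}$ for any other fixed channel. The violation never exceeds $\sqrt{2/k}$, whatever the privacy budget, and all three rates are attained.

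## VIII. Perspectives for Future Research

**Leading Constants:** We have not determined whether $k\Delta_k(A)$ converges when $L$ takes three or more values.

**Other Encodings:** Bloom filters and error-correcting codes also restrict a product channel to a subset of its rows. It remains open how the gap depends on that subset.

## Appendix

### A. Proof of Theorem 2(1)

After merging outputs of equal ratio, $A$ has a low output of ratio $a$ and a high output of ratio $b$. In this proof, $O(\cdot)$ may depend on $A$.

**Upper bound.** Take $U_{p,q}$ from Lemma 1, with $\Delta=\Delta(A,U_{p,q})>0$. The right side of (1) is monotone on each of $(0,a]$, $[a,b]$ and $[b,\infty)$, and has non-positive limits at $0$ and $\infty$. So we may take $\tau\in\{a,b\}$. If $\tau=a$, swap the output labels of $U_{p,q}$. In both cases
$$\Delta=\frac{|p-\tau q|}{1+\tau},$$
with $p>bq$ if $\tau=b$, and $p<aq$ if $\tau=a$. The one-hot mechanism of $U_{p,q}$ is $\ln(b/a)$-LDP. Hence $0<q<1$, $p=O(q)$ and $1-p=O(1-q)$.

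Let $F=\{T\ne\emptyset\}$ and $w=1-(1-q)^k$. For $x\in T_0$, (2) gives
$$\mathbb E[L_x;\,T=T_0]=\frac pq\,q^{|T_0|}(1-q)^{k-|T_0|}.$$
Bound $L_x$ by $\tau$ and sum over nonempty $T_0$. This gives $\Pr F\ge wp/(\tau q)$ if $\tau=b$, and the reverse inequality if $\tau=a$. Therefore
$$\Delta\le\frac b{1+b}\cdot\frac qw\,|\Pr F-w|.$$
Also $\mathbb E[\Lambda;F^c]=(1-p)(1-q)^{k-1}$. Writing $G_k=\sqrt k(\Lambda-1)/\sigma$, we obtain
$$|\Pr F-w|\le\frac\sigma{\sqrt k}\,|\mathbb E[G_k;F]|+O\bigl(q(1-q)^{k-1}\bigr),$$
which tends to zero. Since $w\ge\binom k2q^2(1-q)^{k-2}$ and $kq\le\ln\frac1{1-w}$,
$$k^{3/2}\Delta\le\frac{b\sigma}{1+b}\cdot\frac{|\mathbb E[G_k;F]|}w\ln\frac1{1-w}+O(k^{-1/2}).\tag{7}$$

Consider any sequence of such refinements with $k\to\infty$, and pass to a subsequence on which $w\to w_*$.

- If $w_*=0$, then $|\mathbb E[G_k;F]|\le\sqrt{\Pr F}\to0$, so the right side of (7) tends to zero.
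- If $w_*=1$, the same conclusion holds. Indeed $\Lambda\ge a$ gives $\Pr F^c=O(1-w)$, so $|\mathbb E[G_k;F]|=|\mathbb E[G_k;F^c]|=O(\sqrt{1-w})$.
- Otherwise, put $c=\Phi^{-1}(1-w_*)$. By the central limit theorem and uniform integrability,
$$\pm\mathbb E[G_k;F]\le\mathbb E(\pm G_k-c)_++c\Pr F\to\psi(w_*).$$

In each case, $\limsup k^{3/2}\Delta\le\kappa b\sigma/(1+b)$.

**Lower bound.** Fix $w\in(0,1)$ and $0<\nu<\ln\frac1{1-w}$. Put $q=\nu/k$ and $\theta=q/P(\text{high})$. Form a set $S$ by selecting each high coordinate of $Y$ independently with probability $\theta$. Then $S$ contains each index independently with probability $q$. Given $S$, the other coordinates are i.i.d. with a law $P'$, under which $L$ has mean $a_0=(1-bq)/(1-q)$.

Redraw the coordinates in $S$ from $P'$. The resulting vector $Y'$ has law $P'^{\otimes k}$ and is independent of $S$. Let $\mathcal E$ be the event that $Y'$ has at most $s_0$ high coordinates. Choose $s_0=kP(\text{high})+O(\sqrt k)$ so that $\Pr\mathcal E\to w$. By symmetry and the central limit theorem,
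$$\mathbb E[L(Y'_x)\mid\mathcal E]=a_0-c_k,\qquad c_k\sim\frac{\sigma\psi(w)}{w\sqrt k}.$$
Define $\eta$ by $(1+\eta)(1-(1-q)c_k)=1$, so that $\eta\sim c_k$. For $T_0\neq\emptyset$, set
$$W_{y,T_0}=\frac{1+\eta}{\Pr\mathcal E}\,\Pr[S=T_0,\ \mathcal E\mid Y=y].$$

We check that these entries sum to at most 1 for large $k$. Suppose that $y$ has $s$ high coordinates. If $s\le s_0+\sqrt k$, then $\Pr[S\ne\emptyset\mid y]\le1-e^{-\nu}+o(1)$, and $1-e^{-\nu}<w$. Otherwise $\mathcal E$ forces $|S|>\sqrt k$, which has conditional probability at most $\theta\sqrt k=o(1)$. Assigning the remaining mass to $\emptyset$ makes $W$ a channel.

For $|T_0|=t\ge1$, the entry (2) equals $(1+\eta)q^t(1-q)^{k-t}$ multiplied by $b$ if $x\in T_0$, and by $a_0-c_k$ otherwise. Put $p=(1+\eta)bq$. By the choice of $\eta$, we have $(1+\eta)(a_0-c_k)=(1-p)/(1-q)$. These are thus the entries of the one-hot mechanism of $U_{p,q}$. The column $\emptyset$ agrees because rows sum to 1. By (1) at $\tau=b$,
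$$\Delta_k(A)\ge\frac{\eta bq}{1+b}\sim\frac{b\sigma}{1+b}\cdot\frac{\nu\psi(w)}w\,k^{-3/2}.$$
Optimizing over $\nu$ and $w$ completes the proof. ∎

### B. Proof of Lemma 3

We take $r_0$ sufficiently small and $C_0$ sufficiently large. Put $j=\lceil\sqrt k\rceil$. Then $j\ge1/r$, and $j/(rk)$ is as small as we wish.

**The channel.** Draw a fair bit. If it is 0, output *middle* with probability $r$ and *low* otherwise. If it is 1, output *high* with probability $r^2$ and *middle* otherwise. Let $P$ be the law of the output. Give low, middle and high the weights $r$, $1$ and $1+r^{-2}$. The mean weight is $\omega=r(2-r)$ given the bit 0, and 2 given the bit 1. Define $A_r$ by letting $L$ be $\tau=2/(2+\omega)$ times the weight. Then $b/a\le2r^{-3}$.

Let $R$ be the law of $(Y,T)$ for $k$ independent draws, where $T$ is the set of positions whose bit is 1. We call $t=|T|$ the *level*. It has mass $m_t=\binom kt2^{-k}$. Let $h$ count the high symbols in $T$, and $n$ the middle symbols outside $T$. At level $t$, these counts are independent, with $h\sim{\rm Bin}(t,r^2)$ and $n\sim{\rm Bin}(k-t,r)$. The total weights inside and outside $T$ are
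$$t+h/r^2\qquad\text{and}\qquad r(k-t)+(1-r)n.$$
Their means are $2t$ and $\omega(k-t)$, with sum $Z_t\in[rk,2k]$.

**The target.** We modify $R$ in a permutation-invariant way, changing $T$ but never $Y$. The new conditional law of $T$ given $Y$ is our witness. By (2) and symmetry, the resulting channel is determined by the integrals of the inside and outside weights over each level. Let $D=c_0/(kr)$ for a small absolute constant $c_0$. We will make these integrals equal to
$$m_t\bigl((2+D)t,\ (\omega-D)(k-t)\bigr).\tag{8}$$
This gives $A_r\sqsubseteq_kU_{p,1/2}$ with $p=(2+D)/(2+\omega)$. The numerator in (1) is then $D/(2+\omega)$, which proves the lemma.

It suffices to obtain, at each level, the total weight in (8) and *at most* its outside weight. Replacing $T$ by a uniform $t$-set, with a suitable probability, then raises the outside share to any value up to $(k-t)/k$. The share in (8) is below this limit.

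**Step 1: Correcting the totals.** For each $t<k$, take a fraction $D(k-t)/Z_t\le1/4$ of level $t$, and add a uniformly chosen outside position to $T$. Since $m_{t-1}(k-t+1)=m_tt$, the total weight at level $t$ changes by $Dm_t(2t-k)$, as (8) requires. For $0<t<k$, the outside weight now exceeds its target by
$$Dm_tt(k-t)\Bigl(\frac2{Z_t}+\frac\omega{Z_{t-1}}\Bigr)\le3c_0u_t,\qquad\text{where }u_t=\frac{m_t\,t(k-t)}{krZ_t}.$$
At levels $0$ and $k$ there is no excess.

**Step 2: Removing the excess.** For $0<t<k$, let $t^*=t+j$ if $t\le k/2$, and $t^*=t-j$ otherwise. A *piece* is a measure on one level, specified by its mass and its law of $(h,n)$. Given these counts, it follows $R$. An *exchange* takes pieces of equal total weight at levels $t$ and $t^*$, and moves each to the other level.

For every $t$ we construct an exchange with three properties:

- Its pieces are bounded by $CR$, for an absolute constant $C$.
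- It lowers the outside weight at level $t$ by $\gtrsim u_t$.
- It raises the outside weight at level $t^*$ by at most $2k^28^{-j}u_{t^*}$.

Each level takes part in at most three exchanges. After scaling them by $1/(4C)$, we can perform them all on the part of $R$ untouched by Step 1. Since $k^28^{-j}$ is as small as we wish, every level gains $\gtrsim u_t$. This removes the excess once $c_0$ is small enough. It remains to construct the exchanges.

**Central levels, $k/20\le t\le19k/20$.** Here $m_{t^*}\gtrsim m_t$, because $t^*$ is either closer to $k/2$ than $t$ or within $j$ of it. Let $\ell=\min(t,t^*)$.

The lower piece is level $\ell$ conditioned on $n\ge j$, and it moves up by adding $j$ random middle positions to $T$. Before conditioning, $\mathbb En\ge2j$ and $\operatorname{Var}n\le rk$. By the Chebyshev and Cauchy–Schwarz inequalities, the condition has probability at least $1/2$ and raises $\mathbb En$ by at most $\sqrt{2rk}\le j/4$. So the mean inside and outside weights $(I,J)$ satisfy $I=2\ell$ and $0\le J-\omega(k-\ell)\le j/4$.

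The upper piece lies at level $\ell+j$, and moves down by removing $j$ random middle positions from $T$. We keep the law of $n$ and choose the law of $h$ below. Its mean weights are $(I',J')$ with $J'=\omega(k-\ell-j)$. Thus $d=J'+j-J$ lies in $[j/2,j]$.

Give the upper piece mass $m_t$ and the lower piece mass $(1+\theta)m_t$. The weights at levels $\ell$ and $\ell+j$ change, respectively, by
$$m_t\bigl[(I'-j,\,J'+j)-(1+\theta)(I,J)\bigr],\qquad m_t\bigl[(1+\theta)(I+j,\,J-j)-(I',J')\bigr].$$
These changes sum to $m_t\theta j\,(1,-1)$. The first vanishes for $\theta=d/J$ and $I'=(1+\theta)I+j$. The second vanishes for $\theta=d/(J-j)$ and $I'=(1+\theta)(I+j)$. Choose the option that leaves level $t^*$ unchanged. In both, $\theta\asymp j/(rk)$, so level $t$ gains $m_t\theta j\asymp m_t/r\gtrsim u_t$.

To realize $I'$, the mean of $h$ must be $r^2(I'-\ell-j)$. This differs from its mean $\lambda=r^2(\ell+j)$ under $R$ by $O(rj)$, hence by at most $C_1\sqrt\lambda$ for an absolute $C_1$. Since $\lambda\ge C_0/20$, the Berry–Esseen theorem shows that both events
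$$C_1\sqrt\lambda\le\pm(h-\lambda)\le(C_1+1)\sqrt\lambda$$
have probability $\gtrsim1$. A mixture of the two conditional laws has the required mean and a bounded density. It has $h\le2\lambda\le\ell$, so $j$ middle positions are available for removal.

**Extreme levels.** For the remaining $t$, we have $m_{t^*}\ge8^jm_t$. The outgoing piece is all of level $t$, with mean weights $(I,J)=(2t,\omega(k-t))$. We replace its $T$ by a uniform $t^*$-set. Since $u_{t^*}\ge m_{t^*}/k$, this costs at most $2km_t\le2k^28^{-j}u_{t^*}$ at level $t^*$.

The incoming piece will have mean weights $(I^*,J^*)$ after its move, with sum $Z^*\in[Z_t/2,Z_t]$. We give it mass $m_tZ_t/Z^*\le2m_t$, so that the total weights agree. The gain at level $t$ is then
$$m_t\,(JI^*-J^*I)/Z^*.\tag{9}$$
Put $r'=r-2j/k$. For $N\le k$, the density of ${\rm Bin}(N,r')$ with respect to ${\rm Bin}(N,r)$ is at most $e^{2j/(1-r)}$.

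*Case $t<k/20$.* At level $t^*=t+j$, take independent $h\sim{\rm Bin}(t,r^2)$ and $n\sim{\rm Bin}(k-t^*,r')$. Remove $j$ random middle positions from $T$. The density of these counts, relative to their law under $R$, is at most $(1-r^2)^{-j}e^{2j/(1-r)}\le8^j$. The piece is therefore bounded by $2R$. We have $I^*=I$ and
$$J^*=j+(k-t^*)\bigl(\omega-2(1-r)j/k\bigr)\in[J-2j,\ J-j/2].$$
Hence (9) is at least $m_ttj/Z_t\ge u_t$.

*Case $t>19k/20$.* At level $t^*=t-j$, keep the law of $h$ and take $n=j+n'$. Here $n'$ is ${\rm Bin}(k-t,r')$ conditioned on $n'\le rk/10$, an event of probability at least $1/2$ by Markov's inequality. Add $j$ random middle positions to $T$. For each permitted value $n'$,
$$\frac{m_t\Pr[{\rm Bin}(k-t,r)=n']}{m_{t^*}\Pr[{\rm Bin}(k-t^*,r)=n'+j]}=\frac{t^*!\,(n'+j)!}{t!\;n'!\;r^j}\le\Bigl(\frac{n'+j}{rt^*}\Bigr)^j\le8^{-j}.$$
The piece is therefore bounded by $4R$. The conditioning only lowers the mean of $n'$, so
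$$I^*=I-j\ge I\Bigl(1-\frac jk\Bigr),\qquad J^*\le(k-t)\Bigl(\omega-\frac{2(1-r)j}k\Bigr)\le J\Bigl(1-\frac j{2kr}\Bigr).$$
Hence (9) is at least $m_tIJj/(4krZ_t)\ge u_t/2$.

This completes the construction of the exchanges, and the proof. ∎
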